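# Shape and Speed Projections Can Have Different Limits: The Sharp Exponent for Bi-Lipschitz Forbidden Regions in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In level-set shape optimisation, a forbidden region can be enforced by removing it from the shape after each step or by setting the speed to zero on it. Kraft proved that the two results differ by $o(t)$ after one step of length $t$ if the region has $C^1$ boundary charts and the speed is positive and Lipschitz. We ask how far the condition on the charts can be relaxed if one only wants the same limit at a fixed final time as the steps are refined. The speed is prescribed, continuous and positive. In dimension $n\ge3$, charts that are $(1+\epsilon)$-bi-Lipschitz do not suffice for any $\epsilon>0$. We construct a region for which the two methods stay a fixed distance apart for all step lengths, with constant speed and a ball as initial shape. Among all regions with such charts, the worst relative Hausdorff distance in the limit is $\exp(-(\pi/2+o(1))/\epsilon)$ as $\epsilon\to0$. In the plane, it is zero for every bi-Lipschitz constant.

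**2020 Mathematics Subject Classification.** 49Q10, 65K10, 30L10.

**Keywords and phrases:** Shape Optimisation, Geometric Constraints, Shape Projection, Bi-Lipschitz Map, Inner Metric

## Introduction

There are two simple ways to keep a growing shape out of a forbidden region $B$. The *shape projection* lets the shape evolve freely for one step and then removes $B$ from it. The *speed projection* sets the normal speed to zero on $B$. Kraft [8] compares them for a prescribed Lipschitz speed $F\ge0$ that is positive on $B$. His Theorem 4.4 bounds their Hausdorff distance after one step of length $t$ by $o(t)$, provided that $\partial B$ can be flattened locally by $C^1$-diffeomorphisms. He also observes that a corner produces a distance proportional to $t$.

A descent takes many steps, so one would like to know whether these differences accumulate. We fix a final time $T$, let the step lengths tend to zero, and divide the remaining Hausdorff distance by $T\sup F$. Let $G_n(L)$ be the supremum of this ratio over positive continuous speeds, initial shapes, final times and compact regions in $\mathbb R^n$ with $L$-bi-Lipschitz boundary charts. Our main result is that $G_n(L)>0$ whenever $n\ge3$ and $L>1$, and that
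$$
G_n(1+\epsilon)=\exp\left(-\frac{\pi/2+o(1)}{\epsilon}\right)\qquad(n\ge3,\ \epsilon\to0^+).
$$
Thus an arbitrarily small bi-Lipschitz relaxation of Kraft's hypothesis allows the two methods to have different limits. Corners are not the cause, since the limits agree for all regions bounded locally by Lipschitz graphs. They also agree in the plane, i. e., $G_2(L)=0$ for all $L$. In our example, the boundary contains a straight segment and twists back and forth around it at every scale.

The agreement for graphs comes from shifting paths in a fixed inward direction. This idea is classical for state constraints; see Soner [10], and [2] for time discretisations under inward-pointing conditions. Bungert, Calder and Roith [3] compare discrete and geodesic distances under the assumption that the inner and Euclidean distances agree to first order at small scales.

The closest negative result we know is due to Kopylov and Korobkov [6]. They extend the inner metric of a domain with topological-manifold boundary to its closure. If finite, the extension satisfies the triangle inequality in the plane, but it need not do so for $n\ge3$. Their example is a labyrinth with a shortcut through a single boundary point, which bi-Lipschitz charts rule out.

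The logarithmic twist used in our construction goes back to John [5]. Sharp planar rotation bounds are proved in [4] and [1], and the latter also superposes twists at many scales. We need a version of the rotation bound in $\mathbb R^n$, which we prove directly. To our knowledge, the failure for bi-Lipschitz charts and its exponent are new.

Section 1 fixes the setting, and Section 2 contains the example. In Section 3 we reduce upper bounds to a local question and answer it for planar regions and for graphs. The matching upper bound for $n\ge3$ follows in Section 4.

## 1. Background

Throughout, $n\ge2$, the set $B\subset\mathbb R^n$ is compact, and $E=\mathbb R^n\setminus B$. An initial shape is a non-empty bounded open set $\Omega_0\subset E$. We write $B_r(x)$ for open balls and $d_H$ for the Hausdorff distance.

### 1.1. Repeated Shape and Speed Projections

A *speed field* is a continuous function $F$ on $\mathbb R^n$ with $\underline F=\inf F>0$ and $\overline F=\sup F<\infty$. Only its values on a bounded set matter up to a given time. Paths are Lipschitz maps on compact intervals. The arc length of a path $\xi$ is $|\xi|$, and its travel time is
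$$
l(\xi)=\int\frac{|\xi'|}{F(\xi)}.
$$
Let $d(x,y)$ be the infimum of the travel times from $x$ to $y$. By the Hopf-Lax formula [7], a free step of length $t$ takes $\Omega_0$ to the set of all $y$ with $d(x,y)<t$ for some $x\in\Omega_0$.

As in [8], we use the same description for the projected speed, which equals $F$ on $E$ and zero on $B$. A path has finite travel time for this speed precisely if $\int_{\xi^{-1}(B)}|\xi'|=0$. We call such paths *admissible*. An admissible path that starts in $\overline E$ stays there. For $x,y\in\overline E$, let $d^p(x,y)$ be the infimum of $l$ over the admissible paths from $x$ to $y$. It satisfies the triangle inequality.

**Definition 1.1.** Let $T>0$. The *speed projection* yields
$$
\Omega_T^p=\{y\in E\mid d^p(x,y)<T\text{ for some }x\in\Omega_0\}.
$$
A *partition* $\tau$ of $T$ is a list of step lengths $t_1,\dots,t_N>0$ with sum $T$, and $|\tau|=\max_k t_k$. The *repeated shape projection* $\Omega_T^\tau$ is obtained by taking these steps freely and removing $B$ after each of them. Equivalently, $y\in\Omega_T^\tau$ if there is a *chain*
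$$
x_0\in\Omega_0,\qquad x_1,\dots,x_N=y\in E,\qquad d(x_{k-1},x_k)<t_k.
$$

Splitting the speed projection into steps does not change $\Omega^p_T$, because the points of $E$ are dense along a non-constant admissible path.

**Lemma 1.2.** *Suppose that $y\in E$ is joined to $\Omega_0$ by a path in $\overline E$ with travel time less than $T$. Then $y\in\Omega_T^\tau$ for every partition $\tau$. In particular, $\Omega_T^p\subset\Omega_T^\tau$.*

*Proof.* Cut the path into pieces with travel times less than $t_1,\dots,t_N$. Moving the intermediate cut points slightly into $E$ gives a chain. ∎

**Definition 1.3.** The *gap* of $B$ is
$$
\operatorname{gap}(B)=\sup_{F,\,\Omega_0,\,T}\ \limsup_{|\tau|\to0}\ \frac{d_H(\Omega_T^p,\Omega_T^\tau)}{\overline F\,T}.
$$

Both shapes contain $\Omega_0$ and lie within distance $\overline FT$ of it. Hence $0\le\operatorname{gap}(B)\le1$.

### 1.2. Forbidden Regions with Bi-Lipschitz Charts

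A map $\Psi$ is *$L$-bi-Lipschitz* if $|x-y|/L\le|\Psi(x)-\Psi(y)|\le L|x-y|$ for all $x,y$. We replace the $C^1$ charts of Definition 4.1 in [8] by such maps.

**Definition 1.4.** Let $L>1$. The compact set $B$ is an *$L$-region* if, for every $p\in\partial B$, there are $\rho>0$ and an $L$-bi-Lipschitz map $\Psi\colon B_\rho(p)\to\mathbb R^n$ with
$$
\Psi(p)=0,\qquad B\cap B_\rho(p)=\{\Psi_n\le0\}.
$$
We let $G_n(L)$ be the supremum of $\operatorname{gap}(B)$ over all $L$-regions in $\mathbb R^n$.

The closure of a bounded $C^1$-domain is an $L$-region for every $L>1$. By invariance of domain, charts are open maps, so that $\overline E\cap B_\rho(p)=\{\Psi_n\ge0\}$. The image of $\Psi$ contains $B_{\rho/L}(0)$, since its intersection with this ball is open and relatively closed. By compactness, we may take $\rho$ independent of $p$.

**Lemma 1.5.** *Let $B$ be an $L$-region, and let $x,y\in\overline E$ satisfy $|x-y|<\rho/(2L^2)$. Then $d^p(x,y)\le3L^2|x-y|/\underline F$.*

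*Proof.* If the segment from $x$ to $y$ misses $\partial B$, it lies in $E$ and we are done. Otherwise take the chart at a point where it meets $\partial B$, and put $h=L|x-y|$. The polygon through $\Psi(x)$, $\Psi(x)+he_n$, $\Psi(y)+he_n$ and $\Psi(y)$ lies in $B_{\rho/L}(0)$ and has length at most $3h$. Its preimage lies in $E$, except possibly for the end points, and has length at most $3Lh$. ∎

## 2. A Twisted Forbidden Region

Let $n\ge3$. We twist a half-space around a line in its boundary. The angle $\phi(s,r)$ of the twist depends on the position $s$ along the line and on the distance $r$ from it. The distortion is small if $r|\nabla\phi|$ is small. On the other hand, a path cannot stay parallel to the line while $\phi$ changes by more than $\pi$. The next lemma provides both properties at every position and scale.

**Lemma 2.1.** *For all sufficiently small $a>0$, there are a smooth function $\phi\colon\mathbb R\times(0,\infty)\to\mathbb R$ and a number $M=M(a)\ge1$ with the following properties:*

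1. *$r|\nabla\phi(s,r)|\le a+a^2$ everywhere.*
2. *For every $r>0$, the oscillation of $\phi(\cdot,r)$ on any closed interval of length $Mr$ is at least $\pi+7a$.*
3. *$a\log M\to\pi/2$ as $a\to0^+$.*

*Proof.* Let $b$ be the smallest odd integer with $b\ge\exp(a^{-1/2})$, and set
$$
\mu=a(b-1),\qquad H=\log\frac\mu5,\qquad J=\left\lceil\frac{\pi+8a}{2aH}\right\rceil,\qquad M=2b^{J+1}.
$$
For small $a$ we have $5<\mu<b$. Since $H/\log b\to1$ and $a\log b\to0$, property 3 holds.

Because $H<\log(\mu/4)$, there is a smooth non-increasing function $g$ on $[0,\infty)$ with
$$
g=H\text{ on }[0,1/\mu],\qquad g=0\text{ on }[1/4,\infty),\qquad |g'(r)|\le1/r.
$$
Define
$$
\psi(s,r)=\sum_{m\in\mathbb Z}(-1)^m\,g\left(\sqrt{(s-m/2)^2+r^2}\right).
$$
The supports of the summands have disjoint interiors. Hence $\psi=0$ for $r\ge1/4$, and
$$
|\nabla\psi(s,r)|\le\min(\mu,1/r),\qquad \psi(m/2,r)=(-1)^mg(r).\tag{1}
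$$
Now put
$$
\phi(s,r)=a\sum_{j\in\mathbb Z}\left(\psi(b^js,b^jr)-g(b^j)\right).\tag{2}
$$
The sum is locally finite for $r>0$. Indeed, both terms of a summand vanish for large $j$, and both equal $H$ for very negative $j$.

For property 1, let $k$ be the largest integer with $b^kr<1/4$. The summands with $j>k$ have zero gradient. By (1),
$$
r|\nabla\phi|\le a\Big(1+\mu\sum_{j<k}b^jr\Big)\le a\Big(1+\frac{\mu}{b-1}\Big)=a+a^2.
$$

For property 2, choose $k$ instead such that $b^{-k-J-1}<r\le b^{-k-J}$. An interval of length $Mr>2b^{-k}$ contains two points $s_+=mb^{-k}$ and $s_-=(m+\frac12)b^{-k}$ with $m\in\mathbb Z$. We compare the summands of (2) at these points.

If $j\ge k$, then $b^js_+\in\mathbb Z$ and, since $b$ is odd, $b^js_-\in\mathbb Z+\frac12$. The difference of the summands is therefore $2g(b^jr)\ge0$. For $k\le j<k+J$ it equals $2H$, because $b^jr\le1/b<1/\mu$. The differences for $j<k$ have total absolute value at most $\frac\mu2\sum_{j<k}b^{j-k}=a/2$. Thus
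$$
\phi(s_+,r)-\phi(s_-,r)\ge a(2JH-a/2)\ge\pi+7a.\qquad∎
$$

From now on, also assume $a\le1/10$. Write points as $(s,z,x')\in\mathbb R\times\mathbb C\times\mathbb R^{n-3}$, and let $Z=\{z=0\}$. Define
$$
\Phi(s,z,x')=\left(s,\ e^{i\phi(s,|z|)}z,\ x'\right),
$$
with $\Phi=\mathrm{id}$ on $Z$. This is a homeomorphism of $\mathbb R^n$ that preserves the Euclidean norm. Its inverse is obtained by replacing $\phi$ with $-\phi$.

Outside $Z$, we have $d(e^{i\phi}z)=e^{i\phi}(dz+iz\,d\phi)$, and $d\phi$ vanishes in the direction $(0,iz,0)$. Hence $D\Phi$ is a rotation composed with a shear $I+c\,e\otimes e'$, where $e,e'$ are orthonormal and $0\le c\le a+a^2$. The norm of this shear is $c/2+\sqrt{1+c^2/4}$. The same bound holds for $D\Phi^{-1}$. Since $Z$ has codimension two, every segment is a limit of segments avoiding $Z$. It follows that $\Phi$ is $L_a$-bi-Lipschitz with
$$
L_a=1+\frac a2+O(a^2),\qquad L_a^2\le2.\tag{3}
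$$

Choose a smooth convex body $K$ that coincides with $\{\operatorname{Re}z\le0\}$ in $B_3(0)$, and set
$$
B=\Phi(K).
$$
This is an $L$-region for every $L>L_a$. Within $B_3(0)$, the set $Z$ belongs to $\partial B$, and a point outside $Z$ belongs to $\overline E$ precisely if
$$
\cos\big(\arg z-\phi(s,|z|)\big)\ge0.\tag{4}
$$
This condition forces admissible paths to move sideways in proportion to their progress along the axis.

**Lemma 2.2.** *Let $\Lambda=M/a$. Every admissible path $\xi=(s,z,x')\colon[0,1]\to\overline E\cap B_3(0)$ satisfies*
$$
|s(1)-s(0)|\le\Lambda\left(\int_0^1|z'|\,dt+|z(1)|\right).\tag{5}
$$

*Proof.* Consider first a closed interval $I$ with left end point $t_0$, on which $|z-z(t_0)|\le ar$ with $r=|z(t_0)|>0$. Choose $\arg z$ continuously on $I$. By (4) and continuity, the oscillation of $\arg z-\phi(s,|z|)$ on $I$ is at most $\pi$. Moreover,
$$
|\arg z-\arg z(t_0)|\le\arcsin a\le2a,\qquad
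|\phi(s,|z|)-\phi(s,r)|\le(a+a^2)|\log(1-a)|\le a.
$$
So the oscillation of $\phi(\cdot,r)$ on $s(I)$ is at most $\pi+6a$. By Lemma 2.1, the interval $s(I)$ is shorter than $Mr$.

Assume next that $z$ has no zero. Put $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ at which $|z-z(t_j)|=a|z(t_j)|$. There are finitely many such times, since $z$ is Lipschitz and $\min|z|>0$. The first paragraph gives
$$
|s(t_{j+1})-s(t_j)|\le M|z(t_j)|\le\Lambda\int_{t_j}^{t_{j+1}}|z'|\,dt.
$$
If $t_j$ is the last of these times, it also gives
$$
|s(1)-s(t_j)|\le M|z(t_j)|\le\frac{M|z(1)|}{1-a}\le\Lambda|z(1)|.
$$
Summation proves (5) in this case.

In general, apply this to compact subintervals exhausting each component of $\{z\ne0\}$. The end point term tends to zero unless the component contains $t=1$. On $\{z=0\}$ the path lies in $B$, so $s'=0$ almost everywhere there by admissibility. Summing over the components proves (5). ∎

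A chain, in contrast, can follow the axis without any loss.

**Theorem 2.3.** *Let $B$ be the region above, and let $F=1$, $0<T\le1$ and $\eta=1/(16\Lambda^2)$. Let $\Omega_0$ be any initial shape in $E\cap B_{\eta T/8}(0)$, for instance a ball whose closure avoids $B$. Then there is a non-empty open set $U$ such that*
$$
U\subset\Omega_T^\tau\ \text{ for every partition }\tau,\qquad
\operatorname{dist}(U,\Omega_T^p)\ge\frac{\eta T}4.
$$
*In particular, $\operatorname{gap}(B)\ge\eta/4=\exp(-(\pi+o(1))/a)$ as $a\to0^+$.*

*Proof.* Let $e_1$ be the unit vector of the $s$-axis. Put $q=(1-\eta/2)Te_1$ and $U=E\cap B_{\eta T/8}(q)$. This set is non-empty because $q\in\partial B$.

Within $B_3(0)$, any $x\in E$ and $p\in Z$ are joined by a path in $\overline E$ of length at most $2|x-p|$. Indeed, by (3) we can take the image under $\Phi$ of the segment from $\Phi^{-1}(x)$ to $p$. We can thus go from $\Omega_0$ to $0$, along the axis to $q$, and on to any point of $U$. The total length is less than
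$$
\frac{\eta T}4+\Big(1-\frac\eta2\Big)T+\frac{\eta T}4=T.
$$
Lemma 1.2 yields $U\subset\Omega_T^\tau$.

Since $U\subset B_{5\eta T/8}(Te_1)$, it remains to show that $\Omega_T^p$ misses $B_{\eta T}(Te_1)$. Otherwise there is an admissible path $\xi$ from $\Omega_0$ to this ball with $|\xi|<T$. It stays in $\overline E\cap B_3(0)$, and it satisfies $s(1)-s(0)\ge(1-2\eta)T$ and $|z(1)|\le\eta T$. Lemma 2.2 implies
$$
\int_0^1|z'|\,dt\ge\Big(\frac{1-2\eta}\Lambda-\eta\Big)T\ge\frac T{2\Lambda}.
$$
By Minkowski's inequality,
$$
|\xi|^2\ge|s(1)-s(0)|^2+\Big(\int_0^1|z'|\,dt\Big)^2\ge\Big(1-4\eta+\frac1{4\Lambda^2}\Big)T^2=T^2,
$$
which is a contradiction. The asymptotic formula follows from property 3 of Lemma 2.1. ∎

The two shapes also differ in measure, by at least $\operatorname{vol}(U)$ for every partition.

The conclusion is stable under small changes of the speed. Suppose that every step of either method uses its own speed, with values in $[1,1+\eta/8]$ on $B_{2T}(0)$. The shape projection still covers $U$. The speed projection stays in the set $\Omega^p_{(1+\eta/8)T}$ for $F=1$, and hence within $\eta T/8$ of $\Omega_T^p$. A Hausdorff distance of at least $\eta T/8$ remains.

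One might suspect that the example depends on the convention that the projected speed vanishes on $\partial B$. The following version does not. It shows that, even for smooth regions, no bound in terms of $L$, $\rho$ and $|\tau|$ alone can tend to zero with $|\tau|$.

**Corollary 2.4.** *In Theorem 2.3, assume $\overline{\Omega_0}\subset E$. For every partition $\tau$, there is a forbidden region $B'$ disjoint from $\overline{\Omega_0}$ for which $d_H(\Omega_T^p,\Omega_T^\tau)\ge\eta T/4$. It is the image of a translate of $K$ under an $L_a$-bi-Lipschitz $C^\infty$-diffeomorphism of $\mathbb R^n$. The bound persists if the speed projection may use paths along $\partial B'$.*

*Proof.* For $0<\delta<1$, choose $k\ge0$ with $b^k\delta\ge1/4$. Define $\Phi_\delta$ like $\Phi$, but keep only the summands $j\le k$ in (2). The gradient estimate is unaffected. Since $\psi(s,|z|)$ is smooth in $(s,z)$, the map $\Phi_\delta$ is a smooth $L_a$-bi-Lipschitz diffeomorphism. It agrees with $\Phi$ for $|z|\ge\delta$.

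Put $B'=\Phi_\delta(K+(0,\delta,0))$. Within $B_2(0)$, the exterior of $B'$ is $\Phi(\{\operatorname{Re}z>\delta\})$. There, the closure of this set lies in $E$, and these sets exhaust $E$ as $\delta\to0$.

Fix a chain from $\Omega_0$ to some $y\in U$. For small $\delta$, both this chain and $\overline{\Omega_0}$ avoid $B'$, so $y$ is still reached by the shape projection. Every path from $\Omega_0$ that is shorter than $T$ and avoids the interior of $B'$ lies in $E$. By Theorem 2.3, it ends at distance at least $\eta T/4$ from $y$. ∎

For large distortion, the gap approaches its trivial upper bound.

**Corollary 2.5.** *If $n\ge3$, then $G_n(L)\to1$ as $L\to\infty$.*

*Proof.* Fix $a$ and replace $\phi(s,r)$ by $\phi(\kappa s,r)$ with $\kappa\ge1$. The resulting map is $L'$-bi-Lipschitz for some $L'=L'(\kappa)$. The bound on the $r$-derivative is unchanged, and property 2 of Lemma 2.1 holds with $M/\kappa$. Thus Lemma 2.2 holds with $\Lambda/\kappa$.

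Take $F=1$, $T=1$ and $\Omega_0\subset E\cap B_\delta(0)$ with $\delta$ small. All points of $\Omega_1^p$ satisfy $|s|\le\delta+(2+\delta)\Lambda/\kappa$. Following the axis as before shows that $\Omega_1^\tau$ contains points arbitrarily close to $(1-L'^2\delta)e_1$. Letting $\delta\to0$, we see that the gap is at least $1-2\Lambda/\kappa$. Since $G_n$ is non-decreasing, the claim follows. ∎

## 3. Moving Paths off the Boundary

We now turn to upper bounds. Fine chains approximate paths in $\overline E$, so we need to know how much longer such a path becomes when it is made admissible. It suffices to answer this for tangent lines.

Call a unit vector $u$ *tangent* at $p\in\partial B$ if $\operatorname{dist}(p+su,E)=o(|s|)$ as $s\to0$ from both sides. In the chart at $p$, this implies for every fixed $C$ that
$$
\inf_{|s|\le Ct}\Psi_n(p+su)\ge-o(t)\qquad(t\to0^+).\tag{6}
$$

**Lemma 3.1.** *Let $B$ be an $L$-region and $\gamma\ge0$. Assume that for every $p\in\partial B$, every tangent $u$ at $p$ and every $\sigma>0$, the following holds for all sufficiently small $t>0$: There is a path in $E$ of arc length at most $(1+\gamma+\sigma)t$ whose end points lie within $\sigma t$ of $p$ and $p+tu$, respectively. Then $\operatorname{gap}(B)\le\gamma$.*

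*Proof.* We first show that every path $\xi$ in $\overline E$ from $x$ to $y$ satisfies
$$
d^p(x,y)\le(1+\gamma)\,l(\xi).\tag{7}
$$
Parametrise $\xi$ by arc length. By Lemma 1.5, the function $f(s)=d^p(x,\xi(s))$ is finite and Lipschitz. At almost every $s$, both $f$ and $\xi$ are differentiable and $u=\xi'(s)$ is a unit vector. Fix such an $s$ and put $p=\xi(s)$.

If $p\in E$, then $f'(s)\le1/F(p)$. Otherwise $u$ is tangent at $p$. Take the assumed path, and connect its end points to $p$ and $\xi(s+t)=p+tu+o(t)$ by Lemma 1.5. Since $F$ is continuous,
$$
f(s+t)-f(s)\le\frac{(1+\gamma+\sigma)t}{F(p)}+\frac{6L^2\sigma t}{\underline F}+o(t).
$$
As $\sigma$ is arbitrary, $f'(s)\le(1+\gamma)/F(\xi(s))$ in both cases. Integration gives (7).

Now let $|\tau_j|\to0$ and $y_j\in\Omega_T^{\tau_j}$. Joining the points of a chain gives a path from some $x_j\in\Omega_0$ to $y_j$ with travel time less than $T$. It stays within $\overline F|\tau_j|$ of $E$. Parametrise these paths proportionally to arc length. By the Arzelà-Ascoli theorem, a subsequence converges uniformly to a path $\xi$ in $\overline E$, and $l(\xi)\le T$ by lower semicontinuity. Along this subsequence, (7) and Lemma 1.5 yield
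$$
d^p(x_j,y_j)\le(1+\gamma)T+o(1).
$$
Follow an almost optimal admissible path from $x_j$ to $y_j$ until time $T$, or to its end if that comes first. The point reached lies in the closure of $\Omega_T^p$. Hence $\operatorname{dist}(y_j,\Omega_T^p)\le\gamma\overline FT+o(1)$. The sequences $\tau_j$ and $y_j$ were arbitrary, and $\Omega_T^p\subset\Omega_T^{\tau_j}$, so the claim follows. ∎

In the next two situations, a parallel translate of the tangent segment does the job. The first is the classical inward shift mentioned in the introduction.

**Theorem 3.2.** *Let $B$ be an $L$-region. Assume either that $B$ is the subgraph of a Lipschitz function, in suitable orthonormal coordinates, near each boundary point, or that $n=2$. Then $\operatorname{gap}(B)=0$.*

*Proof.* We verify the assumption of Lemma 3.1 with $\gamma=0$, taking $p=0$.

In the first case, $E=\{x_n>f(x_1,\dots,x_{n-1})\}$ near $0$. Since $f$ is Lipschitz and $u$ is tangent, $x_n-f\ge-o(t)$ on the segment from $0$ to $tu$. The translate of this segment by $\sigma te_n$ therefore lies in $E$ for small $t$.

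Now let $n=2$, and let $\nu$ be a unit normal to $u$. We claim that one of the segments $S_\pm=\{su\pm\sigma t\nu\mid0\le s\le t\}$ lies in $E$ for all small $t$. Suppose that there are points $x_\pm\in S_\pm\cap B$. Consider the preimage under $\Psi$ of the segment between the two points
$$
\Psi(x_\pm)-\frac{\sigma t}{2L}\,e_2.
$$
This path lies in $B_{Ct}(0)$ with $C=C(L,\sigma)$, and $\Psi_2\le-\sigma t/(2L)$ along it. Its end points are within $\sigma t/2$ of $x_\pm$, so they lie on opposite sides of the line $\mathbb Ru$. The path must cross this line, which contradicts (6) for small $t$. ∎

## 4. The Sharp Exponent

For $n\ge3$, Theorem 2.3 shows that a single translation cannot always work. We instead shift by a distance $r$ in the direction of the normal seen at a much larger scale $R$. This succeeds if the chart rotates by less than a right angle between the two scales, and the relative cost is of order $(r/R)^2$. So we need the precise rate at which a near-isometry can rotate.

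In this section, $\Psi$ is $(1+\epsilon)$-bi-Lipschitz on all balls that occur, and $\epsilon\le1$. Constants $C,C_0,C_1$ depend only on $n$. We begin with a simple form of John's approximation theorem [5].

**Lemma 4.1.** *For every $x$ and $r$, there is an orthogonal matrix $Q(x,r)$ such that*
$$
|\Psi(y)-\Psi(x)-Q(x,r)(y-x)|\le C_0\epsilon r\qquad\text{for }|y-x|\le r.\tag{8}
$$
*If $|x-\tilde x|\le r$, then $\|Q(x,r)-Q(\tilde x,r)\|\le C\epsilon$.*

*Proof.* Normalise $x=\Psi(x)=0$ and $r=1$. Polarisation gives $\langle\Psi(y),\Psi(\tilde y)\rangle=\langle y,\tilde y\rangle+O(\epsilon)$. So the matrix $A$ with columns $\Psi(e_j)$ satisfies $A^TA=I+O(\epsilon)$ and $A^T\Psi(y)=y+O(\epsilon)$. Its polar decomposition yields $A=Q+O(\epsilon)$ with $Q$ orthogonal, and (8) follows. For the last claim, compare the two approximations on a ball of radius $r/2$ contained in both balls. ∎

The factor $2$ in the next lemma corresponds to the sharp planar rotation rate $L-1/L$; see [1, 4].

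**Lemma 4.2.** *For every $\lambda\ge2$, there is $\epsilon_0(\lambda,n)>0$ with the following property. If $\epsilon\le\epsilon_0$ and $e$ is a unit vector, then the angle between $Q(x,r)e$ and $Q(x,\lambda r)e$ is at most $\epsilon(2\log\lambda+C_1)$.*

*Proof.* Normalise $x=\Psi(x)=0$, $r=1$ and $Q(0,\lambda)=I$. Put $v=(\Psi-\mathrm{id})/\epsilon$ and $A=(Q(0,1)-I)/\epsilon$. By (8),
$$
|v|\le C_0\lambda\text{ on }B_\lambda(0),\qquad|v(y)-Ay|\le C_0\text{ on }B_1(0).\tag{9}
$$
In particular, $\|A\|\le C\lambda$. Below, $C_\lambda$ may depend on $\lambda$ and $n$. Squaring the bi-Lipschitz inequalities and using (9) gives
$$
|\langle v(y+h)-v(y),h\rangle|\le|h|^2+C_\lambda\epsilon\qquad(y,\,y+h\in B_\lambda(0)).
$$
Let $w$ be the convolution of $v$ with a fixed non-negative even mollifier supported in $B_{1/4}(0)$. On $B_{\lambda-1/4}(0)$, the field $w$ satisfies the same inequality, and $|D^2w|\le C_\lambda$. Take $|h|=\epsilon^{1/3}$ and apply Taylor's formula. Since the direction of $h$ is arbitrary, we obtain
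$$
\|Dw+Dw^T\|\le2+C_\lambda\epsilon^{1/3}\qquad\text{on }B_{\lambda/2}(0).\tag{10}
$$

Fix orthonormal vectors $e,e'$, write $c(\theta)=e\cos\theta+e'\sin\theta$, and consider the mean rotation
$$
\omega(\varrho)=\frac1{2\pi\varrho}\int_0^{2\pi}\langle w(\varrho c),c'\rangle\,d\theta.
$$
Integration by parts gives $\omega(\varrho)=-\frac1{2\pi}\int_0^{2\pi}\langle Dw(\varrho c)c',c\rangle\,d\theta$. Differentiating the definition of $\omega$ and inserting this identity, we find
$$
\varrho\,\omega'(\varrho)=\frac1{2\pi}\int_0^{2\pi}\langle(Dw+Dw^T)(\varrho c)\,c,\ c'\rangle\,d\theta.
$$
By (10), it follows that $|\omega(\lambda/2)-\omega(1/2)|\le(2+C_\lambda\epsilon^{1/3})\log\lambda$. On the other hand, (9) implies
$$
|\omega(\lambda/2)|\le C,\qquad\left|\omega(1/2)-\tfrac12\langle(A-A^T)e,e'\rangle\right|\le C.
$$
Taking the supremum over $e,e'$ gives $\frac12\|A-A^T\|\le2\log\lambda+C$ for small $\epsilon$.

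Orthogonality of $I+\epsilon A$ means $A+A^T=-\epsilon A^TA$, which has norm at most $C_\lambda\epsilon$. So also $\|A\|\le2\log\lambda+C$ for small $\epsilon$. The angle in question equals $2\arcsin(\epsilon|Ae|/2)$, and the claim follows. ∎

We can now prove the main result.

**Theorem 4.3.** *Let $n\ge3$. Then $G_n(L)>0$ for every $L>1$, and*
$$
\lim_{\epsilon\to0^+}\epsilon\log G_n(1+\epsilon)=-\frac\pi2.
$$
*The lower bound holds already for $F=1$, a ball as initial shape, and the image of a smooth convex body under a $(1+\epsilon)$-bi-Lipschitz homeomorphism of $\mathbb R^n$ as forbidden region.*

*Proof.* For the lower bound, take $a=2\epsilon(1-\sqrt\epsilon)$ in Section 2. By (3), $L_a<1+\epsilon$ for small $\epsilon$. Theorem 2.3 gives
$$
G_n(1+\epsilon)\ge\exp\left(-\frac{\pi/2+o(1)}\epsilon\right).
$$
Positivity for all $L>1$ follows by monotonicity.

For the upper bound, fix $\lambda\ge2$ and $0<\delta<1$, and put
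$$
J=\left\lfloor\frac{\pi/2-\delta}{\epsilon(2\log\lambda+C_1)}\right\rfloor,\qquad M=\lambda^J.
$$
Let $\epsilon$ be small in terms of $\lambda$, $\delta$ and $n$. Applying Lemma 4.2 $J$ times, we get for every unit vector $e$ that
$$
\langle Q(x,r)e,\ Q(x,Mr)e\rangle\ge\sin\delta.\tag{11}
$$

Let $B$ be a $(1+\epsilon)$-region. We verify the assumption of Lemma 3.1 with $\gamma=2/M^2$. Let $u$ be tangent at $p=0$, let $\Psi$ be the chart there, and let $\sigma>0$. Fix an integer $m\ge2/\sigma$. For small $t$, set $R=t/m$ and $r=R/M$. Let $\nu\colon[0,t]\to\mathbb R^n$ be the piecewise affine interpolant of the values
$$
\nu(jR)=Q(jRu,R)^Te_n,\qquad j=0,\dots,m.
$$
Then $|\nu|\le1$ and $|\nu'|\le2/R$. Our path is
$$
\zeta(s)=su+r\nu(s),\qquad0\le s\le t.
$$
Its end points lie within $r\le\sigma t/2$ of $0$ and $tu$.

To see that $\zeta$ lies in $E$, fix $s$, and put $x=su$ and $e=Q(x,R)^Te_n$. The last part of Lemma 4.1 gives $|\nu(s)-e|\le C\epsilon$. By (8), (11) and (6),
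$$
\Psi_n(\zeta(s))\ge\Psi_n(x)+r\langle Q(x,r)e,e_n\rangle-C\epsilon r\ge r(\sin\delta-C\epsilon)-o(t),
$$
uniformly in $s$. We may assume $C\epsilon<\sin\delta$. Since $r/t$ does not depend on $t$, the right-hand side is positive for small $t$.

It remains to estimate the length. From $\sqrt{1+y}\le1+y/2$ we obtain
$$
|\zeta'|\le1+r\langle u,\nu'\rangle+\frac{r^2}2|\nu'|^2\le1+r\langle u,\nu'\rangle+\frac2{M^2}.
$$
The middle term integrates to $r\langle u,\nu(t)-\nu(0)\rangle\le2r\le\sigma t$. Hence $|\zeta|\le(1+2/M^2+\sigma)t$, as required.

Lemma 3.1 now gives $G_n(1+\epsilon)\le2\lambda^{-2J}$. Consequently,
$$
\limsup_{\epsilon\to0^+}\epsilon\log G_n(1+\epsilon)\le-\Big(\frac\pi2-\delta\Big)\frac{2\log\lambda}{2\log\lambda+C_1}.
$$
Letting $\delta\to0$ and $\lambda\to\infty$ completes the proof. ∎

Theorem 4.3 determines the leading term of $\log G_n(1+\epsilon)$, and we have not tried to find the next one. Like Theorem 4.4 of [8], it concerns prescribed speeds. Speeds that are recomputed from a cost functional at every step are covered only if they satisfy the bounds in the stability statement after Theorem 2.3. For background on the level-set method underlying both projections, see [9].
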